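# A Short Convergence Proof for Parallel Minimization in Robust Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the parallel minimization algorithm of Zhao, Babu, and Palomar for matrix completion with outliers. Their main theorem says that the limit points of the algorithm are stationary and are not local maxima. We prove it for both of their loss functions and both of their line searches, with no added assumption. The proof rests on i) one strict inequality for one fixed trial step, which controls both line searches; and ii) a rescaling identity, which shows that the objective has no local maximum at all. No Hessian estimate, Lipschitz constant, or general convergence theorem is used.**

***Index Terms*—Matrix completion, robust loss functions, line search, majorization, convergence analysis.**

## I. Introduction

RECOVERING a low-rank matrix from a few corrupted entries is a basic task in data analysis. A recommender system, for instance, sees only a small set $\Omega$ of entries of a rating matrix $\widetilde{\mathbf M}\in\mathbb R^{m\times n}$, and some of those may be grossly wrong. Zhao, Babu, and Palomar [1] fit a product $\mathbf X^T\mathbf Y$ to such data under a robust loss, and update the two factors simultaneously. Their step size comes either from backtracking or from minimizing an upper bound of the objective along a line. Our aim is a simple and complete proof of their convergence result [1, Theorem 4].

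### A. Related Work

The proof in [1], which builds on [2], seeks a sufficient decrease constant valid for all iterations. It treats the two line searches separately. One case uses a double integral of the Hessian, and the other uses an explicit Hessian bound on a sublevel set. We know of no other published proof of this particular theorem.

Shorter proofs can be assembled from the general theory of descent methods. For backtracking, one can adapt [3, Proposition 1.2.1], which applies the mean value theorem at the last rejected step along a subsequence. For the upper bound rule, one can adapt the limiting argument of [4, Theorem 1] to minimization over a moving line. Related frameworks appear in [5] and [6].

Two ideas used below come from this literature. The first is that a locally uniform decrease near a point prevents it from being a limit point. This principle, and its use with a trial step fixed near that point, go back to Polak [7], [8]; see also Zangwill [9]. The second is to compare a minimizing step with an Armijo step, as in [3]. Yang and Pesavento [5, Eq. (16)] make this comparison on an upper bound function to justify a unit step, and then refer back to their general convergence proof.

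### B. Contribution

The simplification has two parts.

1) We combine these two ideas in a single strict inequality, namely the backtracking test imposed on the upper bound. One passage to the limit then proves stationarity for both line searches. The same inequality shows that backtracking terminates and that the objective decreases.
2) We show that the assertion about local maxima holds at every point, independently of the algorithm. The argument uses the familiar rescaling symmetry of the factors (see, e.g., [10]). It also covers finite termination, where monotonicity gives no information.

The references serve only for attribution and for identifying the algorithm. None of their results is assumed.

### C. Organization and Notation

Section II states the problem. Section III describes the algorithm and verifies two elementary facts about it. Section IV proves the theorem and compares the proof with earlier ones, and Section V concludes.

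Matrices and column vectors are in boldface. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For a symmetric matrix $\mathbf A$, the positive semidefinite part $[\mathbf A]_+$ is obtained by replacing each negative eigenvalue with zero.

## II. Problem Statement

### A. Matrix Factorization Formulation

Let $\mathbf X\in\mathbb R^{l\times m}$ and $\mathbf Y\in\mathbb R^{l\times n}$ have columns $\mathbf x_i$ and $\mathbf y_j$. Put $\mathbf Z=[\mathbf X,\mathbf Y]$ and $r_{ij}(\mathbf Z)=\widetilde{\mathbf M}_{ij}-\mathbf x_i^T\mathbf y_j$. For a given $\gamma>0$, the problem is

$$\underset{\mathbf Z}{\text{minimize}}\quad J(\mathbf Z)\triangleq\sum_{(i,j)\in\Omega}f\big(r_{ij}(\mathbf Z)\big)+\gamma\|\mathbf Z\|^2. \tag{1}$$

There are no constraints, so $\mathbf Z$ is a stationary solution exactly when $\nabla J(\mathbf Z)=\mathbf 0$.

### B. Robust Loss Functions

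As in [1], the loss $f$ is one of

$$f_1(x)=\log\left(1+x^2/\nu\right),\qquad f_2(x)=\frac1\beta\log\cosh(\beta x), \tag{2}$$

where $\nu,\beta>0$. Both are smooth, even, and nonnegative.

## III. Parallel Minimization Algorithm

Each iteration moves from the current point $\mathbf Z$ to $\mathbf Z+\alpha\mathbf D(\mathbf Z)$. We describe the direction $\mathbf D(\mathbf Z)$ first and the step size $\alpha$ second.

### A. Descent Direction Computation

To each column $\mathbf z_c$ of $\mathbf Z$, attach the matrix

$$\mathbf H_c=\begin{cases}\Big[\sum_{j:(i,j)\in\Omega}f''(r_{ij}(\mathbf Z))\,\mathbf y_j\mathbf y_j^T\Big]_+ & \text{for the column }\mathbf x_i,\\[2mm] \Big[\sum_{i:(i,j)\in\Omega}f''(r_{ij}(\mathbf Z))\,\mathbf x_i\mathbf x_i^T\Big]_+ & \text{for the column }\mathbf y_j.\end{cases}$$

Let $\mathbf g_c=\nabla_{\mathbf z_c}J(\mathbf Z)-2\gamma\mathbf z_c$ be the gradient of the loss term. The best response in [1, Eqs. (13), (14)] is $\widehat{\mathbf z}_c=(2\gamma\mathbf I+\mathbf H_c)^{-1}(\mathbf H_c\mathbf z_c-\mathbf g_c)$. The direction $\mathbf D(\mathbf Z)$ therefore has columns

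$$\mathbf d_c\triangleq\widehat{\mathbf z}_c-\mathbf z_c=-(2\gamma\mathbf I+\mathbf H_c)^{-1}\nabla_{\mathbf z_c}J(\mathbf Z). \tag{3}$$

*Lemma 1:* The map $\mathbf D$ is continuous, vanishes exactly at the stationary solutions, and satisfies $\langle\nabla J(\mathbf Z),\mathbf D(\mathbf Z)\rangle\le-2\gamma\|\mathbf D(\mathbf Z)\|^2$.

*Proof:* The last two claims follow from $\nabla_{\mathbf z_c}J=-(2\gamma\mathbf I+\mathbf H_c)\mathbf d_c$ and $\mathbf H_c\succeq\mathbf 0$. The first follows from (3) and the standard fact that $[\cdot]_+$ is continuous. To check that fact, let symmetric $\mathbf A$ and $\mathbf B$ have orthonormal eigenbases $\{\mathbf u_p\}$ and $\{\mathbf v_q\}$ with eigenvalues $\lambda_p$ and $\mu_q$. Then $\|\mathbf A-\mathbf B\|^2=\sum_{p,q}(\lambda_p-\mu_q)^2(\mathbf u_p^T\mathbf v_q)^2$, and passing to $[\mathbf A]_+$ and $[\mathbf B]_+$ increases no term. ■

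### B. Step Size Computation

Let $a(x)=f'(x)/(2x)$ for $x\ne0$, and let $a(0)=f''(0)/2$. The upper bound in [1, Eqs. (17)–(19)], which is the classical one from iteratively reweighted least squares, can be written as

$$\begin{aligned}\bar f(x,x_0)&=f(x_0)+a(x_0)\left(x^2-x_0^2\right),\\ \bar J(\mathbf W;\mathbf Z)&=\sum_{(i,j)\in\Omega}\bar f\big(r_{ij}(\mathbf W),r_{ij}(\mathbf Z)\big)+\gamma\|\mathbf W\|^2.\end{aligned} \tag{4}$$

*Lemma 2:* The function $\bar J$ is jointly continuous, and $\bar J(\cdot\,;\mathbf Z)\ge J$. The functions $\bar J(\cdot\,;\mathbf Z)$ and $J$ have the same value and gradient at $\mathbf Z$.

*Proof:* For $f_1$, we have $a(x)=1/(\nu+x^2)$. For $f_2$, we have $f_2'(x)=\tanh(\beta x)$, so $a(x)=\frac\beta2\int_0^1\operatorname{sech}^2(\beta xu)\,du$. In both cases $a$ is continuous, even, and decreasing in $|x|$. Hence $\bar J$ is continuous, and

$$\bar f(x,x_0)-f(x)=\int_{|x_0|}^{|x|}2u\,\big(a(x_0)-a(u)\big)\,du\ge0,$$

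with equality at $x=x_0$. The smooth function $\bar J(\cdot\,;\mathbf Z)-J$ thus attains its minimum value $0$ at $\mathbf Z$, so its gradient vanishes there. ■

Fix $\tau\in(0,2\gamma)$ and $\rho\in(0,1)$, and let $\mathcal T=\{1,\rho,\rho^2,\ldots\}$. The two step size rules of [1] are as follows.

*1) Backtracking Line Search Method:* Take the largest $\alpha\in\mathcal T$ such that

$$J\big(\mathbf Z+\alpha\mathbf D(\mathbf Z)\big)\le J(\mathbf Z)-\tau\alpha\|\mathbf D(\mathbf Z)\|^2. \tag{5}$$

*2) Upper Bound Line Search Method:* Take any

$$\alpha\in\arg\min_{t\in\mathbb R}\ \bar J\big(\mathbf Z+t\mathbf D(\mathbf Z);\mathbf Z\big). \tag{6}$$

The function in (6) is a nonnegative polynomial in $t$, so it has a minimizer. It equals $J(\mathbf Z)$ plus the polynomial in [1, Eq. (22)], whose coefficients we will not need. This rule involves neither $\tau$ nor $\rho$. When it is used alone, one may set $\tau=\gamma$ and $\rho=1/2$ in the proof below.

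**Algorithm 1:** Parallel Minimization Algorithm of [1].

**Require:** any $\mathbf Z^{(0)}$, and $k=0$.

1. If $\mathbf D(\mathbf Z^{(k)})=\mathbf 0$, stop (no step would move the iterate).
2. Choose $\alpha^{(k)}$ by (5) or (6) at $\mathbf Z=\mathbf Z^{(k)}$.
3. Set $\mathbf Z^{(k+1)}=\mathbf Z^{(k)}+\alpha^{(k)}\mathbf D(\mathbf Z^{(k)})$.
4. Increase $k$ by one and return to line 1.

## IV. Convergence and Comparison

### A. Convergence Analysis

The following statement contains [1, Theorem 4]. The step size rule may change between iterations, and ties in (6) may be broken arbitrarily.

*Theorem 3:* Algorithm 1 is well defined. Either it stops at a stationary solution of (1) after finitely many iterations, or it generates a bounded infinite sequence all of whose limit points are stationary solutions of (1). None of these solutions is a local maximum; in fact, $J$ has no local maximum.

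*Proof:* Call $t\in\mathcal T$ *safe at* $\mathbf Z$ if

$$\bar J\big(\mathbf Z+t\mathbf D(\mathbf Z);\mathbf Z\big)<J(\mathbf Z)-\tau t\|\mathbf D(\mathbf Z)\|^2. \tag{7}$$

*Part 1) Every nonstationary point has a safe step.* By Lemmas 1 and 2, the two sides of (7) agree at $t=0$, and their derivatives in $t$ there satisfy

$$\langle\nabla J(\mathbf Z),\mathbf D(\mathbf Z)\rangle\le-2\gamma\|\mathbf D(\mathbf Z)\|^2<-\tau\|\mathbf D(\mathbf Z)\|^2.$$

So every sufficiently small $t\in\mathcal T$ is safe.

*Part 2) If $t$ is safe at $\mathbf Z^{(k)}$, then both rules give*

$$J(\mathbf Z^{(k+1)})\le J(\mathbf Z^{(k)})-\tau t\|\mathbf D(\mathbf Z^{(k)})\|^2. \tag{8}$$

Since $J\le\bar J$, the step $t$ passes the test (5). Backtracking therefore stops with $\alpha^{(k)}\ge t$, and (5) gives (8). Under the upper bound rule, (8) follows from (7) and

$$J(\mathbf Z^{(k+1)})\le\bar J(\mathbf Z^{(k+1)};\mathbf Z^{(k)})\le\bar J\big(\mathbf Z^{(k)}+t\mathbf D(\mathbf Z^{(k)});\mathbf Z^{(k)}\big).$$

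With Part 1, this shows that the algorithm is well defined and that $J(\mathbf Z^{(k)})$ decreases. The iterates are bounded because $\gamma\|\mathbf Z^{(k)}\|^2\le J(\mathbf Z^{(k)})\le J(\mathbf Z^{(0)})$.

*Part 3) Stationarity.* If the algorithm stops, its last iterate is stationary by Lemma 1. Otherwise, let a subsequence converge to $\mathbf Z^\star$. By monotonicity, $J(\mathbf Z^\star)\le J(\mathbf Z^{(k)})$ for all $k$.

Suppose that $\mathbf Z^\star$ is not stationary, and fix a step $t$ that is safe at $\mathbf Z^\star$. For this $t$, (7) is a strict inequality between continuous functions of $\mathbf Z$. Hence $t$ is safe at $\mathbf Z^{(k)}$ for all large $k$ in the subsequence. Passing to the limit in (8) yields the contradiction

$$J(\mathbf Z^\star)\le J(\mathbf Z^\star)-\tau t\|\mathbf D(\mathbf Z^\star)\|^2<J(\mathbf Z^\star).$$

*Part 4) There is no local maximum.* Multiplying one factor by $s>0$ and dividing the other by $s$ changes no residual. Therefore

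$$J([s\mathbf X,\mathbf Y/s])+J([\mathbf X/s,s\mathbf Y])=2J(\mathbf Z)+\gamma\left(s-1/s\right)^2\|\mathbf Z\|^2. \tag{9}$$

If $\mathbf Z\ne\mathbf 0$ and $s\ne1$, one of the two values on the left exceeds $J(\mathbf Z)$. Both points tend to $\mathbf Z$ as $s\to1$, so $\mathbf Z$ is not a local maximum. Neither is $\mathbf 0$, since $J([\mathbf X,\mathbf 0])=J(\mathbf 0)+\gamma\|\mathbf X\|^2$. ■

### B. Comparison With Earlier Proofs

The descent inequality of Lemma 1 and the majorization of Lemma 2 are common to all the routes in Section I-A. Table I shows what each route does afterwards.

TABLE I. THREE ROUTES TO THE THEOREM

| | Proof in [1] | Adapting [3] and [4] | This paper |
|---|---|---|---|
| Backtracking | Double integral of the Hessian, then a lower bound on all steps | Vanishing steps, last rejected step, convergent directions, mean value theorem | Inequality (7) at one fixed step |
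| Upper bound rule | Hessian formula, Lipschitz constant, descent lemma | A second limiting argument | The same inequality and step |
| Local maxima | Monotonicity (infinite runs only) | Strict monotonicity (infinite runs only) | Identity (9) and the origin (all points) |

The saving comes from the order of the choices. The trial step is chosen at the limit point before $k$ tends to infinity. No remainder has to be controlled uniformly as the step tends to zero, and such control is what the Hessian bounds and the mean value theorem supply in the other routes. Imposing the test on $\bar J$ rather than on $J$ then lets the same step serve both rules.

*Remark 4:* The appendix of [1] makes two intermediate claims that are not part of its theorem: a decrease constant uniform over the iterations, and convergence of the whole sequence. Our proof needs neither. The second can fail when ties in (6) are broken arbitrarily, as the Appendix shows.

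## V. Conclusion

We have proved the convergence theorem of [1] in full from elementary calculus and linear algebra. A step that strictly passes the backtracking test for the upper bound at one point also passes it nearby, and both line searches achieve the decrease that this test demands. This excludes nonstationary limit points. Local maxima are excluded by the form of the objective alone.

## Appendix
## A Run With Two Limit Points

This example supports Remark 4 and is not used in the proof of Theorem 3. Take $m=n=2$, $l=1$, $\Omega=\{(1,1)\}$, $\widetilde{\mathbf M}_{11}=2$, $f=f_1$, $\nu=3$, and $\gamma=1/4$. Let $\mathbf Z_w$ be the point with $\mathbf X=\mathbf Y=[w,0]$, and suppose that its residual $r=2-w^2$ lies in $[0,1)$.

At $\mathbf Z_w$, the partial derivatives of $J$ in $x_2$ and $y_2$ vanish. Those in $x_1$ and $y_1$ both equal

$$\frac{w(1-r)(3-r)}{2(3+r^2)}\ne0.$$

By (3) and symmetry, the search line is $\{\mathbf Z_v:v\in\mathbb R\}$. On this line,

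$$\bar J(\mathbf Z_v;\mathbf Z_w)=\frac{(2-v^2)^2}{3+r^2}+\frac{v^2}{2}+\text{const}.$$

The global minimizers are $v=\pm\sqrt{2-r^+}$, where $r^+=(3+r^2)/4$ is the new residual. It again lies in $[0,1)$, and $1-r^+\le(1-r)/2$.

Starting from $w=\sqrt2$, the algorithm with rule (6) therefore never stops, and the residuals tend to $1$. Choosing the two signs alternately gives a run with the two limit points $\mathbf Z_1$ and $\mathbf Z_{-1}$.
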